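# Convergence of a Least-norm Inexact Newton Method for Subanalytic Generalized Equations without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized equation $0\in f(x)+g(x)+\mathcal F(x)$ in finite dimensions, where $f+g$ is locally Lipschitz and subanalytic and $\mathcal F$ is polyhedral. Any $\mathcal F$ with closed subanalytic graph can be reduced to this case. The method takes the shortest step that reduces the linearized residual by a fixed factor, and it uses no line search. We prove that it is well defined near every solution, and that every sequence generated there converges to a solution at a polynomial rate. No Lipschitz-like property, error bound, rank condition or tangential cone condition is assumed. The method is also stable under errors in the function values. Local convergence and stability extend to analytic Fredholm equations in Hilbert spaces. The main tool is a potential whose gradient satisfies a logarithmic Euler identity for a given finite family of Lipschitz subanalytic functions.

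**Keywords:** Generalized equations, Semilocal convergence, Singular solutions, Inexact Newton method, Subanalytic mappings, Lipschitz stratification

## 1. Introduction

We consider the problem of finding a point $x$ in an open set $\Omega\subseteq\mathbb R^n$ such that

$$0\in f(x)+g(x)+\mathcal F(x).\tag{1}$$

Here $f:\Omega\to\mathbb R^m$ is smooth, $g:\Omega\to\mathbb R^m$ may be nondifferentiable, and $\mathcal F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. We write $G=f+g$ and denote the solution set by $S$.

Newton subproblems for (1) may have many solutions. For smooth data, Dontchev (1996) showed that a Lipschitz-like inverse guarantees that *some* Newton sequence converges. Rashid, Yu, Li & Wu (2013) obtained convergence of *every* sequence by taking nearly shortest steps, an idea going back to Robinson (1972). Khaton, Rashid & Hossain (2018) applied this rule to (1) in Banach spaces, using a divided difference of $g$.

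**Algorithm 1** (The Extended Newton-type Method)

> Fix $\eta\ge1$. Among the solutions $d$ of
> $$0\in G(x_k)+(\nabla f(x_k)+[x_k+d,x_k;g])d+\mathcal F(x_k+d),$$
> take one whose norm is at most $\eta$ times the infimum, and add it to $x_k$.

Their analysis needs the Lipschitz-like property and a Lipschitz condition on the divided differences. We ask whether a shortest-step rule can make every sequence converge when $g$ has kinks and the solution has no regularity at all.

Suppose that $G$ is locally Lipschitz, with Clarke Jacobian $\partial G$. Suppose also that $\mathcal F$ is *polyhedral*: its graph is a finite union of nonempty convex polyhedra, called pieces. This covers equations, inequalities, complementarity problems and Karush–Kuhn–Tucker systems. Remark 2.1 treats other mappings $\mathcal F$. Put

$$P(x)=(x,-G(x)),\qquad r(x)=\operatorname{dist}(P(x),\operatorname{gph}\mathcal F).$$

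**Algorithm 2** (The Least-norm Inexact Newton Method)

> Step 1. Take $x_0\in\Omega$ and $\omega\in(0,2)$, and set $k=0$. The basic choice is $\omega=1$.
>
> Step 2. Compute $r_k=r(x_k)$. Stop if $r_k=0$.
>
> Step 3. Take a forcing term $\theta_k\in(0,1)$, any $A_k\in\partial G(x_k)$, and any piece $Q_k$ nearest to $P(x_k)$. Let $d_k$ be the element of least Euclidean norm of the convex set
> $$\mathcal N_k=\{d:\operatorname{dist}((x_k+d,-G(x_k)-A_kd),Q_k)\le\theta_kr_k\}.$$
>
> Step 4. Put $x_{k+1}=x_k+\omega d_k$, increase $k$ by one, and return to Step 2.

For $\mathcal F=\{0\}$, the set $\mathcal N_k$ consists of the inexact Newton steps of Dembo, Eisenstat & Steihaug (1982). Its shortest element is the regularizing Levenberg–Marquardt step of Hanke (1997). For one equation, it is a multiple of the step of Polyak (1969).

The convergence theorems known to us for such steps require some structure at the solution. Hanke assumes a nonlinearity condition of tangential cone type. Fischer (2002) treats nonisolated solutions under a Lipschitzian error bound, and Lee & Wright (2026) use suitable Hölderian error bounds. Semismooth Newton methods assume nonsingular generalized derivatives (Qi & Sun, 1993; Gfrerer & Outrata, 2021). For Polyak's step on nonconvex functions, Charisopoulos & Davis (2022) assume sharp growth and uniform semismoothness along the solution set. At an irregular singular solution, the exact Newton method can behave chaotically (Griewank & Osborne, 1983).

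Methods that guarantee sufficient decrease of a merit function can be analyzed without regularity, through the Łojasiewicz gradient inequality (Absil, Mahony & Andrews, 2005; Attouch, Bolte & Svaiter, 2013). That argument proves that the iterates have finite length. It cannot apply to Algorithm 2, whose sequences may have infinite length (Example 3.1).

Our purpose is to show that subanalyticity of $G$ is enough. With a constant forcing term, every sequence starting in a given compact set with a small enough residual converges to a solution at a polynomial rate (Theorem 3.1). The same theorem covers noisy function values. Slowly vanishing forcing terms preserve local convergence (Theorem 3.2). Local convergence also holds for analytic Fredholm equations in Hilbert spaces (Theorem 3.3).

The main tool is the following. Around any point $\bar x$, and for any finite family of Lipschitz subanalytic functions $h$, we construct one function $V(x)\sim\frac12\|x-\bar x\|^2\log(1/\|x-\bar x\|)$ such that

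$$\langle\nabla h,\nabla V\rangle=h\log(1/|h|)+O(|h|).$$

It follows that a multiple of $-\nabla V(x_k)$ belongs to $\mathcal N_k$. This vector plays the role that $\bar x-x_k$ plays in the monotonicity arguments of Polyak and Hanke.

Two earlier ideas are related to the construction. Kirchheim, Kopecká & Müller (2009) used Whitney extension to build functions with gradients tangent to given subspaces, in a study of products of projections. Lai & Song (2025) and Chzhen & Schechtman (2026) used quantitative stratifications to study subgradient sequences with prescribed step sizes.

Section 2 collects the results that we quote. Section 3 constructs $V$, proves the convergence theorems and gives examples showing the role of the hypotheses. Section 4 summarizes the results and their limits.

## 2. Preliminaries

Norms are Euclidean or Hilbertian, and $\mathbb B(x,t)$ is a closed ball. For a scalar or vector $a$, put

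$$\Lambda(a)=a\log(1/\|a\|),\qquad\Lambda(0)=0.$$

Since $t\log t$ is bounded on bounded intervals,

$$\Lambda(a)=a\log(1/\beta)+O(\beta)\quad\text{whenever }\|a\|=O(\beta).\tag{2}$$

In particular, applying $\Lambda$ to each coordinate of $a\in\mathbb R^n$ gives $\Lambda(a)+O(\|a\|)$.

We refer to Bierstone & Milman (1988) for subanalytic sets. We use their closure properties and two further facts. A nonempty bounded subanalytic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. A continuous subanalytic function $r\ge0$ that has a zero in a closed ball satisfies there the Łojasiewicz inequality $\operatorname{dist}(x,r^{-1}(0))\le Cr(x)^\gamma$, for some $C,\gamma>0$.

**Definition 2.1.** *A continuous mapping on $\Omega$ is subanalytic if its graph over every closed ball in $\Omega$ is subanalytic. A Lipschitz cell is a subanalytic set which, in suitable orthonormal coordinates, is the graph of a Lipschitz mapping on an open subset of some $\mathbb R^k$, $k\ge0$.*

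Analytic mappings and continuous semialgebraic mappings are subanalytic. So are their compositions, maxima and minima.

**Remark 2.1.** Suppose that $\mathcal F$ has an arbitrary closed subanalytic graph. Let $\Phi$ be a locally Lipschitz subanalytic mapping whose zero set is that graph. The distance function is always such a mapping. For maximal monotone $\mathcal F$, one may also take $\Phi(x,y)=x-(I+\mathcal F)^{-1}(x+y)$. Then (1) is equivalent to the equation $\Phi(P(x))=0$, to which our results apply.

The first lemma follows from the decomposition into L-regular cells (Kurdyka, 1992; Parusiński, 1994).

**Lemma 2.1.** *Every bounded subanalytic set is a finite disjoint union of Lipschitz cells.*

The next lemma is the existence of Lipschitz stratifications in the sense of Mostowski (1985). See Parusiński (1994) and Nguyen & Valette (2016). We use the equivalent form given by Parusiński (1988, Proposition 1.5).

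**Lemma 2.2.** *Let $X$ be compact and subanalytic, and let finitely many subanalytic subsets be given, one of them a point. Then $X$ has a finite partition into subanalytic $C^2$ manifolds, called strata, with the following properties.*

(a) *Each given subset is a union of strata.*

(b) *The union $X^k$ of the strata of dimension at most $k$ is closed, and each $k$-dimensional stratum is open in $X^k$.*

(c) *There is $C$ such that, if $k\ge1$ and $X^{k-1}\subseteq W\subseteq X^k$, every $L$-Lipschitz vector field on $W$ tangent to the strata extends to a $CL$-Lipschitz vector field on $X^k$ tangent to the strata.*

Uniformization and reduction to normal crossings give the following statement (Bierstone & Milman, 1988, Theorems 0.1 and 4.4).

**Lemma 2.3.** *Let $E\subseteq\mathbb R^N$ be compact and subanalytic, and let finitely many linear functions $\ell$ be given. Then $E$ is a finite union of sets $\varphi([-1,1]^k)$, where $\varphi$ is analytic and maps a neighborhood of the cube into $E$. On that neighborhood, each $\ell\circ\varphi$ is either zero or a monomial times a nowhere vanishing analytic function.*

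Finally, we need a case of Whitney's extension theorem (Stein, 1970, Chapter VI).

**Lemma 2.4.** *Let $Y\subseteq\mathbb R^n$ be compact, and let $\nu:Y\to\mathbb R^n$ satisfy*

$$\|\nu(y)-\nu(y')\|\le L\|y-y'\|,\qquad|\langle\nu(y),y'-y\rangle|\le L\|y-y'\|^2.$$

*Then some function $u$ on $\mathbb R^n$ has a $C_nL$-Lipschitz gradient and satisfies $u=0$ and $\nabla u=\nu$ on $Y$.*

## 3. Convergence Analysis of the Least-norm Inexact Newton Method

Let $B\subseteq\mathbb R^n$ be a closed ball with center $0$ and radius at most $1/4$. Let $\mathcal H$ be a finite family of Lipschitz subanalytic functions on $B$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on the points considered.

For a partition of $B$ into manifolds $M_1,\dots,M_s$, again called strata, put

$$Y_i=M_1\cup\dots\cup M_i,\qquad\delta_1\equiv1,\qquad\delta_{i+1}=\operatorname{dist}(\cdot,Y_i).$$

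Let $T_x$ denote both the tangent space of the stratum through $x$ and the orthogonal projector onto it, and put $N_x=I-T_x$. Let $Dh(x)$ be the derivative along that stratum. An *$L$-field* is an $L$-Lipschitz mapping $w:B\to\mathbb R^n$ such that

$$w(x)\in T_x,\qquad|Dh(x)w(x)|\le L|h(x)|\qquad(x\in B,\ h\in\mathcal H).$$

The sum of an $L$-field and an $L'$-field is an $(L+L')$-field.

**Lemma 3.1.** *There is a partition of $B$ into Lipschitz cells $M_1=\{0\},M_2,\dots,M_s$ of class $C^2$ such that each $Y_i$ is closed and each $h\in\mathcal H$ is $C^1$ on each $M_i$. Moreover, if $y\in M_i$ and $\xi\in T_y$, then $\xi$ is the value at $y$ of a $(C\|\xi\|/\delta_i(y))$-field.*

*Proof.* Add the zero function to $\mathcal H$. For $X\subseteq B$, let $\hat X\subseteq\mathbb R^{n+1}$ be the union of the graphs of $h|_X$, $h\in\mathcal H$.

Put $X_n=B$ and proceed for $k=n,\dots,1$. Partition $X_k$ into Lipschitz cells $D$. By Lemma 2.2, take a stratification $\Sigma_k$ of $\hat X_k$ compatible with the origin, with the graphs of all $h|_D$, and, if $k<n$, with the strata of $\Sigma_{k+1}$. Let $X_{k-1}$ be the projection to $\mathbb R^n$ of the union of its strata of dimension less than $k$. This set is compact, contains $0$ and has dimension less than $k$.

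List the points of $X_0$, starting with $0$. Then list, for $k=1,\dots,n$, the nonempty sets $D\setminus X_{k-1}$ from stage $k$. These are the $M_i$.

If $x\in D\setminus X_{k-1}$, then $(x,h(x))$ lies in a $k$-dimensional stratum of $\Sigma_k$. That stratum is open in $\hat X_k$ and is contained in the graph of $h|_D$. Taking $h=0$ shows that $D\setminus X_{k-1}$ is a $C^2$ manifold, open in $X_k$. Hence all $Y_i$ are closed. Each $h$ is Lipschitz and has a $C^2$ graph over this manifold, so it is $C^2$ there.

Now let $y\in M_i\subseteq X_k\setminus X_{k-1}$ with $k\ge1$. The case of a point stratum is trivial. Define a field to be zero on $\hat X_{k-1}$ and $(\xi,0)$ at $(y,0)$. Its Lipschitz constant is at most $\|\xi\|/\delta_i(y)$. Extend it successively to $\hat X_k,\dots,\hat X_n$ by Lemma 2.2(c). This is possible because a field tangent to $\Sigma_j$ is tangent to $\Sigma_{j+1}$. The resulting field $\hat w$ has Lipschitz constant $L\le C\|\xi\|/\delta_i(y)$.

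Write $\hat w(x,0)=(w(x),0)$ and $\hat w(x,h(x))=(w_h,Dh(x)w_h)$, where $w(x),w_h\in T_x$. Comparing these values gives $\|w_h-w(x)\|\le L|h(x)|$ and $|Dh(x)w_h|\le L|h(x)|$. Since $h$ is Lipschitz, $w$ is a $CL$-field. □

Fix this partition. Lemma 3.1 gives

$$\|N_yT_p\|\le C\|y-p\|/\delta_i(p)\qquad(p\in M_i,\ y\in B).\tag{3}$$

When $y\in M_i$, the left side equals $\|N_y-N_p\|$. We also have

$$\|N_p(y-p)\|\le C\|y-p\|^2/\delta_i(p)\qquad(p\in M_i,\ y\in Y_i).\tag{4}$$

Indeed, $M_i$ is a Lipschitz graph and $\overline{M_i}\setminus M_i\subseteq Y_{i-1}$. Its domain therefore contains a ball of radius $c\delta_i(p)$ about the base point of $p$. Integrating (3) along segments of that ball proves (4) for $\|y-p\|<c\delta_i(p)$. For other $y$ it is trivial.

Put $\zeta_i=\operatorname{dist}(\cdot,M_i)$ and $\mathcal U_i=\{x:\zeta_i(x)<c_0\delta_i(x)\}$, with $c_0>0$ small. If $p,y\in M_i$ are both nearest to $x\in\mathcal U_i$, then $\|y-p\|^2=2\langle x-p,y-p\rangle$, so (4) forces $y=p$. Call this point $\pi_i(x)$. By (4), the second fundamental form at $p$ is $O(1/\delta_i(p))$. The implicit function theorem then shows that $\zeta_i^2$ is $C^2$ on $\mathcal U_i$, with

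$$\nabla^2(\zeta_i^2/2)(x)=N_{\pi_i(x)}+O(\zeta_i(x)/\delta_i(x)).\tag{5}$$

We first obtain the Euler identity on finite sets.

**Lemma 3.2.** *On every set of at most $s+1$ points of $B$ there are vectors $e(y)\in T_y$ such that, for all its points $y,y'$ and all $h\in\mathcal H$,*

$$e(y)-e(y')=\Lambda(y-y')+O(\|y-y'\|),\qquad Dh(y)e(y)=\Lambda(h(y))+O(|h(y)|).$$

*Proof.* Let $E$ be a bounded subanalytic set, and let finitely many linear functions $\ell$ be given. We claim that every $a\in E$ equals $\gamma(0)$ for an analytic curve $\gamma$ in $E$ with

$$\ell(\gamma'(0))=\Lambda(\ell(a))+O(|\ell(a)|).$$

The set $E'=E\cap\operatorname{cl}(\overline E\setminus E)$ has smaller dimension than $E$, so its points are covered by induction on the dimension.

For $a\notin E'$, apply Lemma 2.3 to $\overline E$ and write $a=\varphi(u)$. Put $\gamma(t)=\varphi(u+t\xi)$, where $\xi_j=\Lambda(u_j)$. For small $t$, this curve lies in $E$. The derivative of a monomial $u^\alpha$ in the direction $\xi$ is exactly $\Lambda(u^\alpha)$, also when $u^\alpha=0$. If $\ell\circ\varphi=u^\alpha b(u)$ with $b$ nowhere zero, its derivative is therefore

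$$b\Lambda(u^\alpha)+O(|u^\alpha|)=\Lambda(\ell(a))+O(|\ell(a)|).$$

This proves the claim.

Take for $E$ the product of the graphs of $(h)_{h\in\mathcal H}$ over the strata containing the given points. Take for $\ell$ the values $h(y)$ and the coordinates of the differences $y-y'$. Only finitely many sets $E$ occur, and (2) completes the proof. □

A *link* is a pair $(y,q)$ in which $y\in M_l$, $l\ge2$, and $q$ is a nearest point of $Y_{l-1}$ to $y$. For a link, $\|y-q\|=\delta_l(y)$ and $T_q(y-q)=0$.

**Lemma 3.3.** *Let $\sigma\in\{0,1\}$, and let $v(y)\in T_y$ be given for $y\in Y_i$. Suppose that every link with $y\in Y_i$ satisfies*

$$v(y)-v(q)=\sigma\Lambda(y-q)+O(\|y-q\|).\tag{6}$$

*Then, for $x\in Y_i$, $y\in B$ and $h\in\mathcal H$,*

$$N_y\big(v(x)+\sigma\Lambda(y-x)\big)=O(\|y-x\|),\tag{7}$$

$$Dh(x)v(x)=\sigma\Lambda(h(x))+O(|h(x)|).\tag{8}$$

*The constants depend on $v$ only through the constant in (6).*

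*Proof.* Following links from $x$ gives points $x=q_0,\dots,q_t=0$ with $t<s$. Apply Lemma 3.2 to these points and $y$. Put $\xi_j=v(q_j)-\sigma e(q_j)\in T_{q_j}$. Then $\xi_t=0$ and $\|\xi_j-\xi_{j+1}\|\le C\|q_j-q_{j+1}\|$.

Suppose that a $C$-field $w$ takes the value $\xi_{j+1}$ at $q_{j+1}$, and let $q_j\in M_l$. The vector $\xi_j-w(q_j)$ is tangent and has norm $O(\delta_l(q_j))$. Adding a field from Lemma 3.1 gives a $C$-field with value $\xi_j$ at $q_j$.

Starting from the zero field, after at most $s$ steps we have $v(x)=\sigma e(x)+w(x)$ for a $C$-field $w$. This gives (8). It also gives

$$v(x)+\sigma\Lambda(y-x)=\sigma e(y)+w(y)+O(\|y-x\|),$$

which proves (7). □

The next functions supply the logarithmic part of the potential.

**Lemma 3.4.** *For each $l$ there is a $C^1$ function $\Psi_l$, with $\nabla\Psi_l=0$ on $Y_l$, that has the following property. Let $x,x+d\in B$ and $\rho=\|d\|>0$. Let $p_l$ be a nearest point of $Y_l$ to $x$, and put*

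$$\mu_l=\log\frac{\max\{\delta_l(x),\rho\}}{\max\{\delta_{l+1}(x),\rho\}}\ge0.$$

*Then*

$$\nabla\Psi_l(x+d)=\nabla\Psi_l(x)+\mu_lN_{p_l}d+O(\rho),\tag{9}$$

$$\Psi_l(x+d)=\Psi_l(x)+\langle\nabla\Psi_l(x),d\rangle+\tfrac12\mu_l\|N_{p_l}d\|^2+O(\rho^2),\tag{10}$$

$$\mu_l\|N_yT_{p_l}\|\le C\qquad\text{for }y\in\{x,x+d\}.\tag{11}$$

*Proof.* Take a regularized distance $\tilde\delta$ (Stein, 1970, Chapter VI) with $c\delta_l\le\tilde\delta\le c_0\delta_l/2$ and $\|\nabla^j\tilde\delta\|\le C\delta_l^{1-j}$ for $j=1,2$. For $l=1$, take $\tilde\delta=c_0/2$. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and equal to $0$ on $[1,\infty)$. Define

$$\psi_t=\tfrac12\zeta_l^2\,\chi(\zeta_l^2/t^2)\,\chi(t/\tilde\delta),\qquad\Psi_l=\int_0^1\psi_t\,\frac{dt}t,$$

where $\psi_t=0$ outside $\mathcal U_l$. The support of $\psi_t$ lies in $\{\zeta_l\le t\le\tilde\delta\}\subseteq\mathcal U_l$. Hence $\psi_t$ is $C^2$, and $\|\nabla^j\psi_t\|\le Ct^{2-j}$ for $j=0,1,2$. It follows that $\Psi_l$ is $C^1$, with zero gradient on $Y_l$.

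The range $t\le\rho$ contributes $O(\rho^2)$ to $\Psi_l$ and $O(\rho)$ to its gradient. For (9) and (10), it therefore suffices to prove

$$\int_\rho^1\nabla^2\psi_t(y)\,\frac{dt}t=\mu_lN_{p_l}+O(1)\qquad(y\in[x,x+d]).\tag{12}$$

The Hessian $\nabla^2\psi_t(y)$ is bounded. It vanishes unless $\zeta_l(y)\le t\le\tilde\delta(y)$, and it equals $\nabla^2(\zeta_l^2/2)(y)$ when $2\zeta_l(y)<t<\tilde\delta(y)/2$. After intersection with $[\rho,1]$, both ranges have logarithmic length $\mu_l+O(1)$. This follows from $\delta_{l+1}=\min\{\delta_l,\zeta_l\}$ and $\|y-x\|\le\rho$. Thus (11) and (12) hold when $\mu_l$ is below any fixed bound.

If $\mu_l$ is large, then $p_l\in M_l$ and $y\in\mathcal U_l$. The numbers $\delta_l(y)$ and $\delta_l(p_l)$ are comparable to $\delta_l(x)$. The numbers $\zeta_l(y)$, $\|y-p_l\|$ and $\|\pi_l(y)-p_l\|$ are $O(e^{-\mu_l}\delta_l(x))$. By (3) and (5),

$$\nabla^2(\zeta_l^2/2)(y)=N_{p_l}+O(e^{-\mu_l}),\qquad\|N_yT_{p_l}\|=O(e^{-\mu_l}).$$

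Since $\mu_le^{-\mu_l}\le1$, both (11) and (12) follow. □

The following lemma is the central step. It makes the gradient tangent to one more stratum, by a correction whose gradient is Lipschitz.

**Lemma 3.5.** *Let $\sigma\in\{0,1\}$ and $i\ge2$, and let $U$ have a Lipschitz gradient. Suppose that $v=\nabla(U+\sigma\sum_{l<i}\Psi_l)$ satisfies $v(y)\in T_y$ on $Y_{i-1}$. Then (6) holds for all links with $y\in Y_i$. Moreover, there is a function $u$ with Lipschitz gradient such that*

$$\nabla u(y)=N_yv(y)\qquad(y\in Y_i).$$

*All constants depend on $U$ only through the Lipschitz constant of $\nabla U$.*

*Proof.* Sum (9) over $l<i$. The weights telescope, so

$$v(x+d)=v(x)+\sigma d\log\frac1{\max\{\delta_i(x),\rho\}}-Rd+O(\rho),\tag{13}$$

where $R=\sigma\sum_{l<i}\mu_lT_{p_l}$ is symmetric. By (11), $N_xR$ and $N_{x+d}R$ are bounded.

For a link, take $x=q$ and $d=y-q$. Then $\delta_i(q)=0$ and $Rd=RN_qd=O(\rho)$. This proves (6).

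Put $\nu(y)=N_yv(y)$ on $Y_i$. This field vanishes on $Y_{i-1}$. For a link with $y\in M_i$, apply (7) to $v|_{Y_{i-1}}$ with $x=q$. Together with (6), this gives

$$\|\nu(y)\|\le C\delta_i(y).\tag{14}$$

Consequently, the tangent field $v-\nu$ satisfies the hypothesis of Lemma 3.3 on all of $Y_i$.

We check the conditions of Lemma 2.4. The bound on $\langle\nu(y),y'-y\rangle$ follows from (4) and (14). For the Lipschitz bound, let $y,y'\in Y_i$ be distinct, and put $d=y'-y$, $\rho=\|d\|$ and $\delta=\delta_i(y)$. If $\rho\ge\delta/2$, then (14) suffices. Otherwise both points lie in $M_i$. By (13) and (7), respectively,

$$\nu(y')=N_{y'}\big(v(y)+\sigma d\log(1/\delta)\big)+O(\rho),$$

$$N_{y'}\big(v(y)-\nu(y)+\sigma d\log(1/\rho)\big)=O(\rho).$$

Subtracting gives

$$\nu(y')=N_{y'}\nu(y)-\sigma\log(\delta/\rho)N_{y'}d+O(\rho).$$

The first term is $\nu(y)+O(\rho)$ by (3) and (14). By (4), the second is $O((\rho^2/\delta)\log(\delta/\rho))=O(\rho)$. Lemma 2.4 now supplies $u$. □

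We can now construct the potential. The case $z=0$ below, in which $\Delta=\lambda=1$ and $\xi=0$, suffices for convergence. The other centers give the rate.

**Proposition 3.1.** *There is $C_0$ with the following property. Let $z\in M_i$, $\Delta=\delta_i(z)$ and $\lambda=1+\log(1/\Delta)$. Let $\xi\in T_z$ with $\|\xi\|\le\Delta$. Then there is a $C^1$ function $V=V_{z,\xi}$, with $V(z)=0$ and $\nabla V(z)=\xi$, such that the following hold.*

(a) *For $x\in\operatorname{int}B$, $h\in\mathcal H$ and $h^*\in\partial h(x)$,*
$$|\langle h^*,\nabla V(x)\rangle-\Lambda(h(x))|\le C_0\lambda|h(x)|.$$

(b) *For $x,x+d\in B$ with $d\ne0$,*
$$V(x+d)\le V(x)+\langle\nabla V(x),d\rangle+\tfrac12\|d\|^2\log(1/\|d\|)+C_0\lambda\|d\|^2.$$

(c) *For $z+d\in B$ with $0<\|d\|\le\Delta$,*
$$V(z+d)\ge\langle\xi,d\rangle+\tfrac12\|N_zd\|^2\log(\Delta/\|d\|)-C_0\lambda\|d\|^2,$$
$$\|\nabla V(z+d)-\xi\|\le\|d\|\big(\log(1/\|d\|)+C_0\lambda\big).$$

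*Proof. Step 1: the basic potential.* Start from $\Psi_1$. For $j=2,\dots,s$, add $\Psi_j-u$, where $u$ comes from Lemma 3.5 with index $j$ and $\sigma=1$. We obtain $V_*=U+\sum_l\Psi_l$, with $\nabla U$ Lipschitz and $\nabla V_*(x)\in T_x$ on $B$. By (14), each correction preserves (6). Hence $\nabla V_*$ satisfies (6) and (8) on $B$ with $\sigma=1$.

*Step 2: the fields in Lemma 3.1 can be chosen to be gradients.* Let $y\in M_j$ and $\xi'\in T_y$. By scaling, assume $\|\xi'\|=\delta_j(y)$. The function

$$x\mapsto\langle\xi',x-y\rangle\,\chi(\|x-y\|^2/\delta_j(y)^2)$$

has a $C$-Lipschitz gradient that vanishes on $Y_{j-1}$. Correct it by Lemma 3.5 with $\sigma=0$, for the indices $j,\dots,s$. Its gradient at $y$ remains $\xi'$. The final gradient is tangent and $C$-Lipschitz, so it is a $C$-field by (8).

*Step 3: moving the center.* We claim that for each $y\in B$ there is a $C\lambda$-field $\nabla W$ with

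$$\|\nabla W(y)-\nabla V_*(y)\|\le C\lambda\Delta.$$

Use induction on the index of the stratum of $y$. For $y=0$, take $W=0$. Otherwise take a link $(y,q)$, of length $\delta$, and the function $W$ already found for $q$. By (6),

$$\|\nabla W(y)-\nabla V_*(y)\|\le C\big(\lambda\Delta+\lambda\delta+\delta(1+\log(1/\delta))\big).$$

If $\delta\le\Delta$, this is at most $C\lambda\Delta$. If $\delta>\Delta$, it is at most $C\lambda\delta$, and Step 2 removes the difference by adding a gradient $C\lambda$-field. This proves the claim.

Take $y=z$ and use Step 2 once more. We obtain a $C\lambda$-field $\nabla W$ with $\nabla W(z)=\nabla V_*(z)-\xi$. Let $V$ be $V_*-W$, normalized by $V(z)=0$.

*Step 4: the estimates.* By (8), inequality (a) holds on the open strata, whose union has full measure in $B$. The Clarke subdifferential is the convex hull of limits of gradients taken from any set of full measure (Clarke, 1983, Theorem 2.5.1). Since $\nabla V$ and $h$ are continuous, (a) holds throughout $\operatorname{int}B$.

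For (b) and (c), sum (9) and (10) over all $l$, and use $\sum_l\mu_l=\log(1/\|d\|)$. For the lower bound in (c), note that at $x=z$ we have $p_i=z$ and $\mu_i=\log(\Delta/\|d\|)$. □

### 3.1 Semilocal Convergence

In Sections 3.1 and 3.2, $G$ is locally Lipschitz and subanalytic, $\mathcal F$ is polyhedral, $\omega\in(0,2)$ is fixed, and $\theta_k\le\bar\theta<1$.

We allow errors in the function values. In a *run with noise level* $\varepsilon\ge0$, the value $G(x_k)$ in Steps 2 and 3 is replaced by any vector within distance $\varepsilon$ of it. The matrices $A_k$ remain exact. Thus $r_k$ is the computed residual, and $|r_k-r(x_k)|\le\varepsilon$. Following the discrepancy principle, the run stops when $r_k\le\tau\varepsilon$, for a fixed $\tau>1$. A run that stops is continued as a constant sequence.

Translate a given solution to $0$ and choose $B\subseteq\Omega$. Describe each piece by finitely many inequalities $\langle a,\cdot\rangle\le b$ with $\|a\|=1$. Let $\mathcal H$ consist of all the corresponding functions $h(x)=\langle a,P(x)\rangle-b$.

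**Lemma 3.6.** *There are $c_1,C_1>0$ with the following property. Let $V$ be any function from Proposition 3.1, with parameter $\lambda$. Suppose that $x_k\in\operatorname{int}B$, $0<r_k<1$ and*

$$(\theta_k-\varepsilon/r_k)\log(1/r_k)\ge C_1\lambda.\tag{15}$$

*Then $\mathcal N_k\ne\emptyset$, and*

$$c_1r_k\le\|d_k\|\le\|\nabla V(x_k)\|/\log(1/r_k).\tag{16}$$

*If also $x_{k+1}\in B$, then*

$$V(x_{k+1})\le V(x_k)-c_1\|d_k\|^2\log(1/r_k).\tag{17}$$

*Proof.* Put $L=\log(1/r_k)$, $Jd=(d,-A_kd)$ and

$$u=-\nabla V(x_k)/(L+C_0\lambda).$$

Consider an inequality defining $Q_k$, and write $h=h(x_k)$. By (15), $\varepsilon<r_k$, so $h\le2r_k$. Since $J^{\mathsf T}a\in\partial h(x_k)$, Proposition 3.1(a) gives

$$h+\langle a,Ju\rangle\le\frac{h\log(|h|/r_k)+C_0\lambda(h+|h|)}{L+C_0\lambda}\le\frac{C\lambda r_k}L.$$

The last inequality holds because $t\log|t|$ is bounded above on $(-\infty,2]$. By the error bound for linear inequalities of Hoffman (1952),

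$$\operatorname{dist}(P(x_k)+Ju,Q_k)\le C\lambda r_k/L.$$

Noise adds at most $\varepsilon$ to this distance. Hence $u\in\mathcal N_k$ if $C_1$ is large.

As $d_k$ is the projection of $0$ onto the closed convex set $\mathcal N_k$, we have $\|d_k\|\le\|u\|$ and $\langle u,d_k\rangle\ge\|d_k\|^2$. Also $r_k\le\theta_kr_k+\|J\|\|d_k\|$. This proves (16), and it shows that

$$\langle\nabla V(x_k),d_k\rangle\le-L\|d_k\|^2,\qquad\log(1/\|\omega d_k\|)\le L+C.$$

Proposition 3.1(b) now yields

$$V(x_{k+1})-V(x_k)\le-\big(\omega(1-\omega/2)L-C\lambda\big)\|d_k\|^2.$$

Since $L\ge C_1\lambda$, inequality (17) follows for large $C_1$. □

Our first main theorem requires only that the initial residual be small.

**Theorem 3.1.** *Let $G$ be locally Lipschitz and subanalytic, and let $\mathcal F$ be polyhedral. Fix a compact set $\mathcal K\subseteq\Omega$, a constant forcing term $\theta\in(0,1)$, and numbers $\omega\in(0,2)$ and $\tau>1/\theta$. Then there are $r_*,\gamma,C>0$ with the following property.*

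*If $x_0\in\mathcal K$, $r(x_0)\le r_*$ and $0\le\varepsilon\le1$, then every run of Algorithm 2 with noise level $\varepsilon$ is well defined and satisfies*

$$\|x_k-x_0\|\le Cr(x_0)^\gamma\qquad\text{for all }k.\tag{18}$$

(i) *If $\varepsilon=0$, the run converges to a solution $x^*$ of (1), and*
$$\|x_k-x^*\|\le C\min\{r(x_k)^\gamma,\ k^{-\gamma/2}\}\qquad(k\ge1).$$

(ii) *If $\varepsilon>0$, the run stops after at most $C\varepsilon^{-2}$ steps, at a point within distance $C\varepsilon^\gamma$ of $S$.*

*Proof.* We first consider starting points close to a solution, taken to be $0$. Before the run stops, we have

$$\theta-\varepsilon/r_k\ge\theta-1/\tau>0,\qquad r_k\le Cr(x_k).$$

Put $\beta=\operatorname{dist}(x_0,S)\le\|x_0\|$. If $\beta=0$, the run stops at once, so assume $\beta>0$.

*Choice of a center.* Fix $K\ge8$ such that

$$(\theta-1/\tau)K/8\ge C_1,\qquad\tfrac12(K/8-1)\ge C_0+1.$$

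Put $t_i=\beta^{K^{i-s}}$, so that $t_{i-1}=t_i^{1/K}$. Let $i$ be the least index with $\operatorname{dist}(x_0,Y_i)\le t_i$. Put $t=t_i$, and let $z$ be a nearest point of $Y_i$ to $x_0$.

We have $\beta\le t\le t_1$, so $t$ is as small as we wish when $x_0$ is near $0$. By the minimality of $i$, we have $z\in M_i$ and $\Delta=\delta_i(z)\ge t^{1/K}/2$. Therefore

$$\lambda\le(2/K)\log(1/t).\tag{19}$$

*The run stays in $\mathbb B(z,t^{1/3})$.* Suppose that $x_0,\dots,x_k$ lie in this ball and that the run has not stopped. For $j\le k$, we have $\operatorname{dist}(x_j,S)\le3t^{1/3}$, and hence $r_j\le t^{1/4}$. By (19), $\log(1/r_j)\ge K\lambda/8$. Thus (15) holds at all these iterates, for every $V_{z,\xi}$.

Apply (16) and Proposition 3.1(c) to $V_{z,0}$. They give $\|d_k\|\le Ct^{1/3}$. Hence $e=x_{k+1}-z$ satisfies $\|e\|\le t^{1/4}<\Delta$, and $x_{k+1}\in B$. If $e\ne0$, choose

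$$\xi=\tfrac12\log(\Delta/\|e\|)\,T_ze.$$

Then $\|\xi\|\le\Delta$, and $\log(\Delta/\|e\|)\ge(K/8-1)\lambda$. Using Proposition 3.1(c), then (17) for all the steps so far, and then Proposition 3.1(b), we obtain

$$\|e\|^2\le\big(\tfrac12\log(\Delta/\|e\|)-C_0\lambda\big)\|e\|^2\le V_{z,\xi}(x_{k+1})\le V_{z,\xi}(x_0)\le2t.$$

Thus $\|e\|\le t^{1/3}$, which completes the induction.

*Consequences.* We have shown that $\|x_k-x_0\|\le2t_1^{1/3}$. The Łojasiewicz inequality turns this into (18). On $\mathbb B(z,t^{1/3})$ we have $V_{z,0}\ge-C_0\lambda t^{2/3}\ge-1$. Summing (17) over the steps performed and using (16) gives

$$\sum_kr_k^2\le C.\tag{20}$$

By (18), runs starting in a smaller neighborhood of $0$ remain in the neighborhood just treated. We may therefore apply (18) to each tail of such a run.

If $\varepsilon=0$, this gives $\|x_j-x_k\|\le Cr_k^\gamma$ for $j\ge k$. By (20), the sequence is Cauchy, its limit $x^*$ is a solution, and $\|x_k-x^*\|\le Cr_k^\gamma$. Some $j<k$ satisfies $r_j^2\le C/k$, and both $x_k$ and $x^*$ lie within $Cr_j^\gamma$ of $x_j$. This proves (i).

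If $\varepsilon>0$, every step performed has $r_k>\tau\varepsilon$, so (20) bounds the number of steps. At the last iterate, $r(x_k)\le(\tau+1)\varepsilon$. The Łojasiewicz inequality gives (ii).

Finally, finitely many of these open neighborhoods cover $S\cap\mathcal K$. On the rest of $\mathcal K$, the function $r$ is bounded away from zero. Choose $r_*$ below that bound. □

**Corollary 3.1.** *Let $h$ be a locally Lipschitz subanalytic function with $h(\bar x)=0$. Polyak's iteration*

$$x_{k+1}=x_k-\frac{h(x_k)}{\|h_k^*\|^2}h_k^*,\qquad h_k^*\in\partial h(x_k),$$

*stopped when $h(x_k)=0$, is well defined for all $x_0$ near $\bar x$. Every such sequence converges to a zero of $h$ at a polynomial rate.*

*Proof.* This is Algorithm 2 with $G=h$, $\mathcal F=\{0\}$, $\theta=1/3$ and $\omega=3/2$. □

### 3.2 Vanishing Forcing Terms and Superlinear Convergence

We now let the forcing term depend on the residual:

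$$\theta_k=\vartheta(r_k),\qquad0<\vartheta\le\bar\theta<1,\qquad\vartheta(t)\log(1/t)\to\infty\ \text{ as }t\downarrow0.\tag{21}$$

Constant functions satisfy (21). So does $\vartheta(t)=(4+|\log t|)^{-1/2}$, which tends to zero.

**Theorem 3.2.** *Let $G$ be locally Lipschitz and subanalytic, let $\mathcal F$ be polyhedral, and assume (21). Let $\bar x$ be any solution of (1). For all $x_0$ near $\bar x$, every run of Algorithm 2 with exact data is well defined, satisfies $\|x_k-\bar x\|\le2\|x_0-\bar x\|$, and converges to a solution.*

*Proof.* Take $\bar x=0$ and $V=V_{0,0}$. By Proposition 3.1, as $x\to0$,

$$V(x)=\big(\tfrac12+o(1)\big)\|x\|^2\log(1/\|x\|),\qquad\|\nabla V(x)\|\le C\|x\|\log(1/\|x\|).\tag{22}$$

In particular, on a small ball, $V(x)\le V(x')$ implies $\|x\|\le2\|x'\|$.

Since $r_k\le C\|x_k\|$, condition (15) holds whenever $x_k$ is small and $r_k>0$. Then (16) and (22) give $\|x_{k+1}\|\le C\|x_k\|$, so (17) applies. By induction, $V(x_k)\le V(x_0)$ and $\|x_k\|\le2\|x_0\|$ for all $k$.

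Summing (17) gives $\sum r_k^2\le C$. Hence the sequence has a cluster point $x^*\in S$. Apply the stability estimate just proved with $x^*$ in place of $\bar x$, to tails that start arbitrarily close to $x^*$. It follows that $x_k\to x^*$. □

At a well-behaved limit, the usual argument for inexact Newton methods restores fast convergence.

**Corollary 3.2.** *In Theorem 3.2, let $\omega=1$ and let $\vartheta(t)\to0$ as $t\downarrow0$. Suppose that $G$ has a Lipschitz derivative near the limit $x^*$. Suppose also that every piece $Q$ containing $P(x^*)$ satisfies*

$$\operatorname{dist}(x,P^{-1}(Q))\le\kappa\operatorname{dist}(P(x),Q)\qquad\text{near }x^*.$$

*Then the convergence is finite or Q-superlinear.*

*Proof.* For large $k$, the piece $Q_k$ contains $P(x^*)$. Let $\hat x$ be a nearest point of $P^{-1}(Q_k)$ to $x_k$. The linearization error at $\hat x$ is $O(r_k^2)$, so $\hat x-x_k\in\mathcal N_k$. Hence $\|d_k\|\le\kappa r_k$ and $r_{k+1}\le\theta_kr_k+O(r_k^2)=o(r_k)$. It follows that $cr_k\le\|x_k-x^*\|\le2\kappa r_k$ for large $k$. □

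### 3.3 Analytic Fredholm Equations in Hilbert Spaces

We pass to infinite dimensions by a Lyapunov–Schmidt reduction, as Simon (1983) did for the Łojasiewicz inequality. Here the reduction must also preserve the metric.

**Theorem 3.3.** *Let $\mathcal X,\mathcal Y$ be real Hilbert spaces. Let $G$ be an analytic mapping from a neighborhood of $\bar x\in\mathcal X$ to $\mathcal Y$, with $G(\bar x)=0$ and $G'(\bar x)$ Fredholm. Consider Algorithm 2 with $\mathcal F=\{0\}$, $A_k=G'(x_k)$ and $\omega=1$.*

(i) *With exact data and forcing terms (21), the run from every $x_0$ near $\bar x$ is well defined and converges in norm to a zero of $G$.*

(ii) *Let $\theta_k\equiv\theta\in(0,1)$ and $\tau>1/\theta$. There are $C,\gamma>0$ and a neighborhood of $\bar x$ such that every run starting there with noise level $0<\varepsilon\le1$ is well defined. It stops after at most $C\varepsilon^{-2}$ steps, within distance $C\varepsilon^\gamma$ of $G^{-1}(0)$.*

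*In both cases, $\|x_k-\bar x\|\le2\|x_0-\bar x\|$ for all $k$.*

*Proof.* Take $\bar x=0$, and let $\Pi$ be the orthogonal projector onto the range of $G'(0)$. Near $0$, the set $M=\{\Pi G=0\}$ is a finite-dimensional analytic manifold. The mapping $G|_M$ takes values in the finite-dimensional space $\ker\Pi$. Let $\pi$ be the nearest-point projection onto $M$, which is smooth near $0$, and put $\nu(x)=x-\pi(x)$. Since $\Pi G$ is a submersion,

$$\|\nu(x)\|+\|G(\pi(x))\|\le C\|G(x)\|.\tag{23}$$

*The potential.* The Janet–Cartan theorem states that an analytic Riemannian manifold has local analytic isometric embeddings into a Euclidean space (Cartan, 1927). Let $\iota:M\to\mathbb R^N$ be such an embedding, with $\iota(0)=0$.

Let $\mathcal H$ consist of analytic defining functions of $\iota(M)$ with independent gradients, together with analytic extensions of the coordinates of $G\circ\iota^{-1}$. Let $V_0=V_{0,0}$ be the corresponding function on $\mathbb R^N$ from Proposition 3.1. Part (a), applied to the defining functions, shows that $\nabla V_0$ is tangent to $\iota(M)$. If $M$ is a point, take $V_0=0$. Define

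$$V(x)=V_0(\iota(\pi(x)))+\phi(\nu(x)),\qquad\phi(\nu)=\tfrac12\|\nu\|^2\log(1/\|\nu\|).$$

The smooth mapping $E=(\iota\circ\pi,\nu)$ has an isometric derivative at $0$. Hence $V$ satisfies (22).

*The Euler identity.* Write $y=\pi(x)$ and $\nu=\nu(x)$. Let $w$ be the tangent vector to $M$ at $y$ with $\iota'(y)w=\nabla V_0(\iota(y))$. The derivative $\pi'(x)$ differs from the tangent projector at $y$ by $O(\|\nu\|)$. Since $\iota$ is isometric,

$$\nabla V(x)=w+\Lambda(\nu)+O(\|\nu\|).$$

Proposition 3.1(a) gives $G'(y)w=\Lambda(G(y))+O(\|G(y)\|)$. Also $G'(x)=G'(y)+O(\|\nu\|)$. For $G(x)\ne0$, it follows from (2) and (23) that

$$G'(x)\nabla V(x)=\big(G(y)+G'(y)\nu\big)\log(1/\|G(x)\|)+O(\|G(x)\|).$$

Since $G(y)+G'(y)\nu=G(x)+O(\|\nu\|^2)$, we obtain

$$G'(x)\nabla V(x)=\Lambda(G(x))+O(\|G(x)\|).\tag{24}$$

*The upper estimate.* We have $\nabla^2\phi(\nu)\preceq\log(1/\|\nu\|)I$ for $\nu\ne0$. Along any line, $\|\nu+te\|\ge|t-t_0|\|e\|$ for some $t_0$. Integrating twice shows that $\phi$ satisfies the inequality of Proposition 3.1(b), as does $V_0$.

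Write $E(x+d)-E(x)=(e_1,e_2)=E'(x)d+O(\|d\|^2)$. Near $0$, we have $\|e_1\|^2+\|e_2\|^2\le\frac32\|d\|^2$. Moreover,

$$\|e_j\|^2\log(1/\|e_j\|)\le\|e_j\|^2\log(1/\|d\|)+C\|d\|^2.$$

Adding the inequalities for $V_0$ and $\phi$ gives

$$V(x+d)\le V(x)+\langle\nabla V(x),d\rangle+\tfrac34\|d\|^2\log(1/\|d\|)+C\|d\|^2.\tag{25}$$

*Convergence.* Under (15) with $\lambda=1$, we have $\|G(x_k)\|\le2r_k$. By (2) and (24), $-\nabla V(x_k)/\log(1/r_k)$ belongs to $\mathcal N_k$ if $C_1$ is large. The rest of the proof of Lemma 3.6 applies with (25), because $\omega=1$ and $3/4<1$. Thus (16) and (17) hold.

In both cases of the theorem, $r_k\le C\|x_k\|$ before the run stops, and (15) holds near $0$. The induction in the proof of Theorem 3.2 therefore gives $\|x_k\|\le2\|x_0\|$ and (20).

In case (i), (23) shows that $\nu(x_k)\to0$. Since $M$ is finite-dimensional, the sequence has a cluster point $x^*$ in norm, and $G(x^*)=0$. Fredholm operators form an open set, so the stability estimate also holds at $x^*$. Hence $x_k\to x^*$.

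In case (ii), (20) bounds the number of steps. The distance estimate follows from (23) and the Łojasiewicz inequality for $G|_M$. □

For example, the stationary Navier–Stokes operator with no-slip conditions on a smooth bounded domain in dimension two or three is quadratic and has a Fredholm derivative (Foias & Temam, 1977). Theorem 3.3 applies at each of its solutions, including bifurcation points.

### 3.4 Sharpness of the Assumptions

**Example 3.1.** Fix $\theta\in(0,1)$, $\omega=1$ and $\mathcal F=\{0\}$, and put $b=(1+\theta)/(1-\theta)$. For a smooth function $\varphi\ge0$ with $\varphi(0)=0$, define

$$G(t,y)=y+b\max\{-\varphi(t),\min\{2y,\varphi(t)\}\}.$$

The solution set is the line $y=0$. The slope in $y$ is at least $1$, so $G^{-1}$ is even Lipschitz-like. The function $G$ is odd in $y$, and for $y>\varphi(t)/2$ the step is

$$d=-\frac{(1-\theta)(y+b\varphi)}{1+b^2\varphi'^2}\,(b\varphi',1).$$

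(a) *There is no universal rate exponent.* Let $\varphi=t^a$ with $a\ge2$ even, and start at $(t_0,t_0^a)$ with $t_0>0$ small. As long as $\sigma_k=|y_k|/t_k^a$ lies in $[3/4,5/4]$, the formula gives

$$\sigma_{k+1}-1=-\theta(\sigma_k-1)+O(t_k^{2a-2}),\qquad t_k-t_{k+1}\asymp t_k^{2a-1}.$$

So $\sigma_k$ stays in this interval, and $t_k\asymp k^{-1/(2a-2)}$. Moreover, $\|d_k\|\asymp k^{-a/(2a-2)}$, so the sequence has infinite length.

(b) *Piecewise $C^\infty$ data do not suffice.* Let $\varphi=e^{-1/t^2}\sin^2(1/t)$. Its positive local maxima accumulate at $0$. At each of them, the points $(t,\pm\varphi(t))$ form a cycle.

(c) *The factor $\eta>1$ of Algorithm 1 cannot be allowed.* Let $\varphi=t^2$. At $(t,\pm t^2)$, the step $(0,\mp2t^2)$ belongs to $\mathcal N_k$. Its norm is $(1+4b^2t^2)^{1/2}$ times the minimum. Every $\eta>1$ therefore admits cycles arbitrarily close to $0$.

**Example 3.2.** *Inexactness is needed.* For $G(x,y)=(y,x^3+y^2)$, the exact Newton step at $(t,t)$ is $((1-t)/3,-t)$, which does not tend to zero with $t$. For $G(x)=(x^a,x^{a+1})$, the least relative residual of the linearized equation is asymptotic to $r(x)^{1/a}/a$. Hence any rule $\theta_k=r_k^\alpha$ with $\alpha>0$ makes $\mathcal N_k$ empty near $0$ when $a>1/\alpha$.

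**Example 3.3.** *A curved $\mathcal F$ cannot in general be kept in the subproblem.* Let $G(x)=x^4-x^2$ and $\mathcal F(x)=[x^2,\infty)$. Then $r(x)\sim x^4$. The vertical gap between the linearized point and the graph is

$$x^4+4x^3d+d^2\ge x^4-4x^6.$$

For small $x\ne0$, no step reduces the linearized residual by a fixed factor. This is why Remark 2.1 moves such a mapping into the part that is linearized.

## 4. Concluding Remarks

For locally Lipschitz subanalytic $f+g$ and polyhedral $\mathcal F$, every sequence of the least-norm inexact Newton method that starts near a solution converges to a solution. The solution may be singular and nonisolated, and $g$ may be nondifferentiable there. With a constant forcing term, the rate is polynomial and the method tolerates noisy function values. Local convergence and stability under noise also hold for analytic Fredholm equations in Hilbert spaces.

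For these classes, the conclusion sought by Khaton, Rashid & Hossain (2018), that every generated sequence converges, can thus be reached without the Lipschitz-like property. The algorithm must change: the linearized problem is solved inexactly, while the norm of the step is minimized exactly. Our constants come from stratification and resolution of singularities and are not explicit. We make no claim for general Banach spaces or for operators without the Fredholm property.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim., 16*, 531–547.

Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program., 137*, 91–129.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS, 67*, 5–42.

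Cartan, É. (1927). Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien. *Ann. Soc. Polon. Math., 6*, 1–7.

Charisopoulos, V., & Davis, D. (2022). A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

Chzhen, E., & Schechtman, S. (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley: New York.

Dembo, R. S., Eisenstat, S. C., & Steihaug, T. (1982). Inexact Newton methods. *SIAM J. Numer. Anal., 19*, 400–408.

Dontchev, A. L. (1996). Local convergence of the Newton method for generalized equations. *C. R. Acad. Sci. Paris Sér. I, 322*, 327–331.

Fischer, A. (2002). Local behavior of an iterative framework for generalized equations with nonisolated solutions. *Math. Program., 94*, 91–124.

Foias, C., & Temam, R. (1977). Structure of the set of stationary solutions of the Navier–Stokes equations. *Comm. Pure Appl. Math., 30*, 149–164.

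Gfrerer, H., & Outrata, J. V. (2021). On a semismooth\* Newton method for solving generalized equations. *SIAM J. Optim., 31*, 489–517.

Griewank, A., & Osborne, M. R. (1983). Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal., 20*, 747–773.

Hanke, M. (1997). A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. *Inverse Problems, 13*, 79–95.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards, 49*, 263–265.

Khaton, M. Z., Rashid, M. H., & Hossain, M. I. (2018). Convergence properties of extended Newton-type iteration method for generalized equations. *J. Math. Res., 10*(4). https://doi.org/10.5539/jmr.v10n4p1

Kirchheim, B., Kopecká, E., & Müller, S. (2009). Do projections stay close together? *J. Math. Anal. Appl., 350*, 859–871.

Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math., 1524*, 316–322.

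Lai, L., & Song, M. (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

Lee, C.-P., & Wright, S. J. (2026). Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

Mostowski, T. (1985). Lipschitz equisingularity. *Dissertationes Math., 243*.

Nguyen, N., & Valette, G. (2016). Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér., 49*, 399–421.

Parusiński, A. (1988). Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier, 38*(4), 189–213.

Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér., 27*, 661–696.

Polyak, B. T. (1969). Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys., 9*(3), 14–29.

Qi, L., & Sun, J. (1993). A nonsmooth version of Newton's method. *Math. Program., 58*, 353–367.

Rashid, M. H., Yu, S. H., Li, C., & Wu, S. Y. (2013). Convergence analysis of the Gauss–Newton-type method for Lipschitz-like mappings. *J. Optim. Theory Appl., 158*, 216–233.

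Robinson, S. M. (1972). Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math., 19*, 341–347.

Simon, L. (1983). Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math., 118*, 525–571.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton University Press: Princeton.
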